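# Heavy-Tailed Linear Bandits: The Price of One-Pass Updates under Unknown Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study one-pass learning in linear bandits with heavy-tailed noise. Wang et al. (2025) showed that a one-pass estimator matches the guarantees of full-batch Huber regression when the noise moment $\nu_t$ is revealed in every round, and they asked whether this knowledge can be dispensed with. We prove that without it, one-pass and full-batch learning separate. For any design, the mean reward of an arm can be estimated at the optimal rate either from the stored data without the moments, or in one pass with the moments. With neither, the error under finite-variance noise grows by a factor $d^{1/2-o(1)}$ for *every* algorithm with polynomial memory, where $d$ is the dimension. This exponent is tight, and removing the loss at all horizons takes $\exp(\Omega(\sqrt d))$ bits. A polynomial loss persists under $(1+\epsilon)$-th moments for every $\epsilon\in(0,1]$. As a consequence, there are bandit problems on which either resource gives regret $d^{1/2+o(1)}\sqrt\Lambda$, where $\Lambda$ bounds $\sum_t\nu_t^2$, while a learner with neither suffers $d^{1-o(1)}\sqrt\Lambda$.

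## 1. Introduction

In heavy-tailed linear bandits, a learner pulls an arm $X_t\in\mathbb R^d$ and observes
$$r_t=X_t^\top\theta_*+\eta_t. \tag{1}$$
Conditionally on the past and on $X_t$, the noise satisfies, for some $\epsilon\in(0,1]$,
$$\mathbb E[\eta_t]=0,\qquad \mathbb E[|\eta_t|^{1+\epsilon}]=\nu_t^{1+\epsilon}. \tag{2}$$

Huang et al. (2023) obtained regret $\widetilde O\big(dT^{\frac{1-\epsilon}{2(1+\epsilon)}}(1+\sum_t\nu_t^2)^{1/2}\big)$ by solving a Huber regression over all past data. Wang et al. (2025) obtained the same bound with Hvt-UCB, which reads each observation once and stores $O(d^2)$ numbers. Both methods use $\nu_t$ to weight the $t$-th observation. The latter paper closes by asking whether this requirement can be relaxed.

A learner that stores its data can postpone the choice of weights until it knows which arm it must evaluate. A one-pass learner has to summarize each observation on arrival. This suggests the following question: *if the moments are not revealed, can a one-pass learner still match a full-batch learner?*

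**Table 1.** Results for finite variance ($\epsilon=1$) and $\sum_t\nu_t^2\le\Lambda$. The constants $\kappa>0$ and $C$ are arbitrary. The error ratio is relative to the optimal error for the given design and arm. The last column refers to the problems of Theorem 3.

| Learner | Sees $\nu_t$ | Memory | Error ratio | Regret |
|---|---|---|---|---|
| Full batch (Theorem 1a) | no | all data | $O(1)$ | $\le d^{1/2+\kappa}\sqrt\Lambda$ |
| One-pass (Theorem 1b) | yes | $\widetilde O(d^2)$ | $O(1)$ | $\le d^{1/2+\kappa}\sqrt\Lambda$ |
| One-pass (Theorem 1c) | no | $\widetilde O(d^2)$ | $\widetilde O(\sqrt d)$ | $\le d^{1+\kappa}\sqrt\Lambda$ |
| **Any one-pass (Theorems 2, 3)** | no | $d^C$ bits | $\ge d^{1/2-\kappa}$ | $\ge d^{1-\kappa}\sqrt\Lambda$ |

**Our Results.** The answer is no, even if the learner knows a bound on the total moment and has unlimited computation.

- For $\epsilon=1$, one-pass estimation loses a factor $d^{1/2-o(1)}$. A weighted ridge estimator with $O(d^2)$ numbers attains this exponent, and no polynomial amount of extra memory improves it.
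- For every $\epsilon\in(0,1]$, polynomial memory forces a polynomial loss.
- The loss carries over to regret. It appears in expectation when the learner starts from logged data, and at high confidence in the worst case over problems with two opposite arms.

To our knowledge, earlier memory lower bounds for well-specified linear regression do not exceed order $d^2$. Ours is superpolynomial.

**Key Challenges and Techniques.** A learner with $d^C$ bits can keep far more than a covariance matrix. It can store high-order moment tensors, a sample of the data, and the largest outliers. Our instance defeats all such summaries through two components.

*(i) Hiding the signal.* We split the regression function into a part with small $L_1$ norm and a part with no low-degree Fourier coefficients. The first part is delivered through jumps so rare that they usually do not occur. The learner then sees only the second part, which is useful only to someone who knows the relevant direction.

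*(ii) Showing that the learner forgets.* The stream is much longer than the memory, so the learner can reuse its memory to try many directions. We control all these attempts with one exponential moment bound on the likelihood ratio of the memory state.

## 2. Related Work

**Heavy-Tailed Bandits and Regression.** Bubeck et al. (2013) introduced heavy-tailed bandits and used rare jumps for their lower bound. Tajdini et al. (2025) improved the dependence on $d$ in upper and lower bounds for fixed arm sets. Efficient methods have since been extended to corrupted rewards (Tani and Futami, 2026; Kim et al., 2026). Genalti et al. (2024) and Genalti and Metelli (2026) show that an unknown moment scale or order has a statistical cost regardless of memory. In our setting both are known, and the cost is caused by the memory limit. In the batch setting, Tajdini et al. (2026) adapt to an unknown uniform moment bound. Baraud and Maillard (2025) give estimators whose risk depends on the average of the variances, and show that least squares lacks this property.

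**Learning with Bounded Memory.** Lower bounds of quadratic order are known for linear regression (Dagan et al., 2019; Sharan et al., 2019; OpenAI, 2026). Larger bounds are known for other problems with a weak signal per sample, such as noisy parity learning (Garg et al., 2021). Our Lemma 2 belongs to this line of work. Its first part uses a block decomposition in the spirit of Shamir (2014) and Dagan and Shamir (2018). Its second part uses the truncation method of Raz (2017) and Garg et al. (2018), in a likelihood-ratio form close to that of Pensia et al. (2027).

Lemma 1 combines a dual polynomial with the pattern matrices of Sherstov (2011). Related obstructions to finite-rank approximation in $L_p$ appear in Figiel et al. (1988) and Bourgain (1992). The new step is to realize such a dual polynomial as valid heavy-tailed noise in a well-specified linear model, with the optimal exponent of $d$.

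## 3. Limits of One-Pass Heavy-Tailed Linear Bandits

Section 3.1 sets up the problem. Section 3.2 shows what existing techniques achieve. Section 3.3 states the lower bounds.

### 3.1 Problem Setup

Write $p=1+\epsilon$ and $q=p/\epsilon$.

**Assumption 1.** All arms and $\theta_*$ have Euclidean norm at most $1$, and $\sum_t\nu_t^p\le\Lambda$ almost surely, where $\Lambda\ge1$.

The learner knows $d$, $\epsilon$, $\Lambda$ and the horizon. It does not see $\nu_t$ unless we say so. With arm sets $\mathcal X_t$, its regret is $\sum_t(\max_{x\in\mathcal X_t}x^\top\theta_*-X_t^\top\theta_*)$.

An *$M$-bit learner*, $M\ge1$, carries a state $S_t\in\{0,1\}^M$ between rounds. Its actions and updates are arbitrary functions of the state, the round number, the current observations, and a random seed. The seed is independent of the instance and costs no memory.

We first isolate the estimation step of a bandit algorithm. The design $X_1,\dots,X_T$ is fixed but not known in advance, and the noises are independent. After the stream, a new arm $x$ arrives, and the learner outputs an estimate $\widehat m(x)$ of $x^\top\theta_*$. For $x$ in the span of the design, define
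$$w(x)=\min\Big\{\|a\|_\infty:\sum_ta_tX_t=x\Big\}=\max\Big\{x^\top v:\sum_t|X_t^\top v|\le1\Big\}. \tag{3}$$
The two expressions agree by linear programming duality.

**Definition 1.** An estimator is *$\rho$-competitive* if, for every instance satisfying Assumption 1 and every such $x$, with probability at least $3/4$,
$$|\widehat m(x)-x^\top\theta_*|\le\rho\,w(x)\Lambda^{1/p}.$$

**Remark 1.** The quantity $w(x)\Lambda^{1/p}$ is the optimal error for each design. Let $\tau=\Lambda^{1/p}$, let $v$ be $\tau/8$ times a maximizer in (3), and suppose $\|v\|\le1$. Under $\theta_*=\pm v$, let $r_t=\pm\tau\operatorname{sign}(X_t^\top v)$ with probability $|X_t^\top v|/\tau$, and $r_t=0$ otherwise. Assumption 1 holds, and all rewards vanish with probability at least $7/8$. For one of the two signs, any estimator therefore errs by at least $w(x)\tau/8$ with probability at least $7/16$.

### 3.2 Reviewing Previous Efforts

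Like Hvt-UCB, our one-pass baselines scale each observation by a normalization factor $\sigma_t$. At constant confidence, weighted ridge regression is enough:
$$V_t=I+\sum_{s\le t}\frac{X_sX_s^\top}{\sigma_s^2},\qquad \widehat m(x)=x^\top V_T^{-1}\sum_{t\le T}\frac{X_tr_t}{\sigma_t^2}. \tag{4}$$

**Theorem 1.** For every $\epsilon\in(0,1]$:

**(a)** The full-batch estimator $\sum_ta_tr_t$, with $a$ a minimizer in (3), is $8$-competitive.

**(b)** If $\nu_t$ is revealed, estimator (4) with $\sigma_t^2=(\nu_t^p+\Lambda/T)\Lambda^{2/p-1}$ is $13$-competitive.

**(c)** Estimator (4) with $\sigma_t^2=\|X_t\|_{V_{t-1}^{-1}}$ is $18\sqrt{d\log(1+T)}$-competitive.

The proof, in Appendix A, uses standard arguments. The weights in (c) are an online form of $\ell_1$ Lewis weights (Cohen and Peng, 2015) and resemble the uncertainty weights of He et al. (2022). Estimator (4) stores $O(d^2)$ numbers.

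### 3.3 Lower Bounds

**Estimation Error.** Our main result shows that the factor $\sqrt d$ in Theorem 1(c) is necessary.

**Theorem 2.** Let $\Lambda=8T$, and suppose an $M$-bit estimator is $\rho$-competitive.

**(a)** If $\epsilon=1$, $d\ge2$ and $T\ge2^{3d+32}M^4$, then $\rho\ge c\sqrt d/\log(2M)$ for an absolute constant $c>0$.

**(b)** Let $\epsilon=1$, $\kappa\in(0,1/2)$ and $C\in\mathbb N$. For all large $d$ there is a horizon $T=d^{O_{\kappa,C}(1)}$ at which $M\le d^C$ implies $\rho\ge d^{1/2-\kappa}$.

**(c)** Let $\epsilon\in(0,1]$ and $C\in\mathbb N$. For all large $d$ there is a horizon $T=d^{O(C/\epsilon)}$ at which $M\le d^C$ implies $\rho\ge d^{\Omega(\epsilon^2/C^2)}$.

In part (a), the arms are independent uniform points of a scaled hypercube. It shows that a constant ratio at all horizons requires $\exp(\Omega(\sqrt d))$ bits. Part (b) matches Theorem 1(c) in the exponent.

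**Regret.** Consider a learner that first watches a log, that is, a sequence of rounds with a single arm. It then plays on a new set of at most $d$ arms.

**Theorem 3.** Let $\epsilon=1$, $\kappa\in(0,1/2)$ and $C\in\mathbb N$. For all large $d$ there are a budget $\Lambda$ and a class of such problems, with polynomial horizon, on which the worst-case expected regret is:

- at most $d^{1/2+\kappa}\sqrt\Lambda$ for a full-batch learner, and for a one-pass learner that sees $\nu_t$;
- at most $d^{1+\kappa}\sqrt\Lambda$ for a one-pass learner that does not see $\nu_t$;
- at least $d^{1-\kappa}\sqrt\Lambda$ for every $d^C$-bit learner that does not see $\nu_t$.

Both one-pass learners store $\widetilde O(d^2)$ numbers. For each $\epsilon<1$ there is a similar class on which the regrets in the first and third items differ by a factor $d^{\Omega(\epsilon^2/C^2)}$.

At high confidence, the separation also holds in the worst case over a simple class.

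**Theorem 4.** Let $\epsilon=1$, and consider all instances with arm sets $\mathcal X_t=\{x_t,-x_t\}$.

**(a)** For every $\ell\ge1$, a full-batch learner has regret $O(\sqrt{H\Lambda}+H)$ with probability at least $1-e^{-\ell}$, where $H=d\log(3T)+\ell+1$.

**(b)** Let $\kappa\in(0,1/2)$ and $C\in\mathbb N$. For all large $d$ there is a polynomial horizon $T$ such that, for $\Lambda=8T$ and $6\le\ell\le d$, every $d^C$-bit learner has regret at least $d^{1/2-\kappa}\sqrt{\ell\Lambda}$ with probability greater than $e^{-\ell}$ on some instance.

For $\ell=d$, the two bounds are $\widetilde O(\sqrt{d\Lambda})$ and $d^{1-\kappa}\sqrt\Lambda$. Theorem 2 is proved in Appendix B, and Theorems 3 and 4 in Appendix C.

## 4. Analysis Sketch

We first describe the construction for finite variance on the hypercube. We then state the two lemmas that cover all cases. Complete proofs are in the appendices.

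### 4.1 Case study of the hypercube

Let $z$ be uniform on $\{\pm1\}^d$ and let $f(z)=u^\top z$ for a hidden vector $u$ with $d/2$ entries $\pm1$. The typical size of $f$ is $\sqrt d$. Nevertheless, there is a function $b$ with $\mathbb E|b|=O(k)$ that has the same Fourier coefficients as $f$ up to degree $k$.

We generate rewards with mean $\Delta f$ in two pieces. A random sign carries the mean $\Delta(f-b)$, and rare jumps of size $\sqrt T$ carry the mean $\Delta b$. If $\Delta$ is a small multiple of $1/(k\sqrt T)$, the total variance is $O(T)$ and most runs contain no jump.

Once $u$ is revealed up to sign, a full-batch learner correlates the rewards with $\operatorname{sign}(u^\top z)$. The term $\Delta b$ changes this correlation by $O(\Delta k)$, against a signal of order $\Delta\sqrt d$. A one-pass learner must prepare without knowing $u$, and it sees only coefficients of degree above $k$. Taking $k$ of order $\log M$ makes these useless to it. The resulting loss is $\sqrt d/\log M$.

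### 4.2 Analysis for polynomial horizons and general moments

The function $b$ takes exponentially large values, which forces an exponential horizon. We avoid this by using a tensor product of small cubes.

Fix integers $n,N,k\ge1$ and $D\ge2$, and put
$$d_0=(ND)^n,\quad A=(ek)^n,\quad B=2^{Nn},\quad \gamma=(2^nd_0)^{-1/2},\quad R=\frac{(N/2)^{n/2}}A\ge\Big(\frac{\sqrt N}{4k}\Big)^n .$$

**Arms.** Let $z=(z^1,\dots,z^n)$ be uniform, with $z^i\in\{\pm1\}^{N\times D}$. Define the unit vector
$$X(z)=d_0^{-1/2}\,z^1\otimes\dots\otimes z^n\in\mathbb R^{d_0}.$$

**Hidden direction.** Let $u=(c,s)$ be uniform, with $c\in[D]^{n\times N}$ and $s\in\{\pm1\}^{n\times N}$. Let $u^i\in\mathbb R^{N\times D}$ have entry $s_{ij}$ at each position $(j,c_{ij})$ and zeros elsewhere. Define the unit vector $v_u=N^{-n/2}u^1\otimes\dots\otimes u^n$. With $y_{ij}=s_{ij}z^i_{j,c_{ij}}$, set
$$f_u(z)=\prod_{i=1}^n\sum_{j=1}^Ny_{ij}=\sqrt{d_0N^n}\;X(z)^\top v_u. \tag{5}$$
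The symbol $\mathbb E_u$ always denotes the average over $u$.

**Lemma 1 (Signal decomposition).** We can write $f_u=b_u+g_u$ so that

1. $\mathbb E_z|b_u|\le A$, $|b_u|\le AB$ and $|g_u|\le2AB$;
2. $\mathbb E_z\big(\mathbb E_u[\phi(u)g_u(z)]\big)^2\le A^2D^{-kn}\,\mathbb E_u[\phi^2]$ for every real function $\phi$.

**Lemma 2 (Forgetting).** Let $P_0$ and $P_u=(1+h_u)P_0$ be distributions on a finite set. Suppose that $|h_u|\le\delta\le1/2$ and, for every $\phi$,
$$\mathbb E_{W\sim P_0}\big(\mathbb E_u[\phi(u)h_u(W)]\big)^2\le\lambda^2\,\mathbb E_u[\phi^2].$$
Let a deterministic $M$-bit learner read $T$ independent samples. Let $\mathrm{Adv}$ be the total variation distance between the laws of its final state under $P_u$ and $P_0$, averaged over $u$. Then
$$\mathrm{Adv}^2\le64M^2\,(T\lambda^2+4T\delta^3+\delta^2), \tag{6}$$
$$\mathrm{Adv}\le2M\delta+2T^2\lambda^2/\delta^2+Te^{M+1-1/(2\delta)}. \tag{7}$$

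For $\epsilon=1$, the term $T\lambda^2$ does not grow with $T$ in our instance. Bound (6) then allows $k\ll\sqrt N$ and gives the sharp exponent. Bound (7) needs a much smaller $\lambda$, but it applies to every $\epsilon$. In both cases the loss is of order $R$.

## 5. Discussion

### 5.1 Corrupted Rewards

For $\epsilon=1$, the jump-free rewards in our instance follow a linear model with bounded noise and an oblivious corruption $-\Delta b_u$. The expected total corruption is at most $\sqrt T/100$. The same obstruction therefore applies to one-pass estimators designed for corrupted rewards, even under light-tailed noise.

### 5.2 Scope of the Lower Bounds

The hard instances have very uneven moments. They do not contradict guarantees stated in terms of a uniform bound on $\nu_t$. We also do not rule out regret $\widetilde O(d\sqrt\Lambda)$ without the moments. Theorems 3 and 4 show that one-pass learners remain at this level on problems where full-batch learners gain a factor of nearly $\sqrt d$.

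For $\epsilon<1$, our benchmark uses $(\sum_t\nu_t^p)^{1/p}$. By Hölder's inequality, this is at most the quantity $T^{\frac{1-\epsilon}{2(1+\epsilon)}}(\sum_t\nu_t^2)^{1/2}$ in the bound of Hvt-UCB. The two coincide for $\epsilon=1$.

## 6. Conclusion

Revealed moments allow a one-pass learner to match a full-batch learner. Without them, finite-variance estimation loses a factor $d^{1/2\pm o(1)}$ at every polynomial memory size above $\widetilde O(d^2)$. For $\epsilon<1$ we have shown that the loss is polynomial, but our upper and lower exponents do not match. Determining that exponent remains open.

## A. Upper Bounds: Proof of Theorem 1

For a deterministic vector $a$, let $s(a)=(\sum_t|a_t|^p\nu_t^p)^{1/p}$. By Lemma 5 and Markov's inequality, $|\sum_ta_t\eta_t|\le8s(a)$ with probability at least $3/4$. Since $s(a)\le\|a\|_\infty\Lambda^{1/p}$, part (a) follows.

For estimator (4), skip any zero arms and put $a_t=x^\top V_T^{-1}X_t/\sigma_t^2$. Its error is $\sum_ta_t\eta_t-x^\top V_T^{-1}\theta_*$. With probability at least $3/4$, this has absolute value at most $8s(a)+\|x\|_{V_T^{-1}}$.

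By (3) and Cauchy–Schwarz, $x^\top v\le w(x)(\sum_t\sigma_t^2)^{1/2}\|v\|_{V_T}$ for every $v$. Hence
$$\|x\|^2_{V_T^{-1}}\le w(x)^2\sum_t\sigma_t^2. \tag{8}$$

**Part (b).** Here $\sum_t\sigma_t^2\le2\Lambda^{2/p}$. Since $\sum_ta_t^2\sigma_t^2\le\|x\|_{V_T^{-1}}^2$, inequality (8) gives $\sum_ta_t^2\nu_t^p\le2w(x)^2\Lambda$. By Hölder's inequality,
$$s(a)^p\le\Big(\sum_ta_t^2\nu_t^p\Big)^{p/2}\Lambda^{1-p/2}\le(\sqrt2\,w(x))^p\Lambda .$$
The error is therefore at most $9\sqrt2\,w(x)\Lambda^{1/p}$.

**Part (c).** Here $\sigma_t^2\le1$ and $\det V_t=(1+\sigma_t^2)\det V_{t-1}$, so $\sum_t\sigma_t^2\le2\log\det V_T$. Also $\|X_t\|^2/\sigma_t^2\le\sqrt{\operatorname{tr}V_T}$, so $\operatorname{tr}V_T\le d+T\sqrt{\operatorname{tr}V_T}$. It follows that $\operatorname{tr}V_T\le d(1+T)^2$ and $\sum_t\sigma_t^2\le4d\log(1+T)$.

Finally, $\|X_t\|_{V_T^{-1}}\le\sigma_t^2$ gives $|a_t|\le\|x\|_{V_T^{-1}}$. The error is thus at most $9\Lambda^{1/p}\|x\|_{V_T^{-1}}$, and (8) completes the proof. ∎

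**Finite precision.** These arguments tolerate constant-factor changes in $\sigma_t$. They also tolerate an additive error $\|x\|/T$, because $w(x)\ge\|x\|/T$. We have $V_t\succeq I$, and with high probability the two running sums in (4) are polynomially bounded in $dT\Lambda$. Thus $O(\log(2dT\Lambda))$ bits per stored number suffice, at the cost of larger constants.

## B. Estimation Lower Bound

### B.1 Proof of Lemma 1

We first construct a signed measure that extracts one coefficient of a polynomial.

**Lemma 3.** There is a signed measure $\mu$ on $[-1,1]^n$, of total variation at most $A=(ek)^n$, such that $\int P\,d\mu$ is the coefficient of $\zeta_1\cdots\zeta_n$ in $P$ for every real polynomial $P$ of total degree at most $kn$.

*Proof.* By the Hahn–Banach and Riesz theorems, it suffices to bound this coefficient by $A$ when $|P|\le1$ on the cube.

Let $\zeta=a+\mathrm ib\in\mathbb C^n$ have $|\zeta_i|=1/k$ for all $i$, and let $\sinh y=1/k$. Consider
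$$Q(\varphi)=P\Big(\frac{a\cos\varphi}{\cosh y}+\frac{b\sin\varphi}{\sinh y}\Big).$$
For real $\varphi$, each coordinate of the argument is at most $|\zeta_i|/\sinh y=1$ in absolute value. Thus $e^{\mathrm ikn\varphi}Q(\varphi)$ is a polynomial in $e^{\mathrm i\varphi}$ bounded by $1$ on the unit circle. The maximum principle gives
$$|P(\zeta)|=|Q(\mathrm iy)|\le e^{kny}\le e^n.$$
Cauchy's estimate on the polydisc of radius $1/k$ bounds the coefficient by $e^nk^n$. ∎

Define
$$b_u(z)=\int\prod_{i,j}(1+\zeta_iy_{ij})\,d\mu(\zeta),\qquad g_u=f_u-b_u.$$
The integrand is nonnegative, has mean $1$ over $z$, and is at most $B$. Together with $|f_u|\le N^n\le B$, this proves item 1.

For $I\subseteq[n]\times[N]$, let $I_i$ be its $i$-th row and let $y_I=\prod_{(i,j)\in I}y_{ij}$. The coefficient of $y_I$ in $b_u$ is $\int\prod_i\zeta_i^{|I_i|}d\mu$. For $|I|\le kn$, this equals $1$ if every $|I_i|=1$, and $0$ otherwise. These are exactly the coefficients of $f_u$. Therefore
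$$g_u=\sum_{|I|>kn}\beta_Iy_I,\qquad|\beta_I|\le A,$$
where the $\beta_I$ do not depend on $u$.

For $l\in[D]^I$, put
$$\chi_{I,l}(z)=\prod_{(i,j)\in I}z^i_{j,l_{ij}},\qquad \psi_{I,l}(u)=D^{|I|/2}\prod_{(i,j)\in I}s_{ij}\mathbf 1\{c_{ij}=l_{ij}\}.$$
Both families are orthonormal, and
$$g_u(z)=\sum_{|I|>kn}\sum_l\beta_ID^{-|I|/2}\psi_{I,l}(u)\chi_{I,l}(z).$$
Item 2 follows from Parseval's identity in $z$ and Bessel's inequality in $u$. ∎

### B.2 Proof of Lemma 2

Let $\mathbb E_0$ and $\mathbb P_0$ refer to samples $W_t\sim P_0$. Starting from a fixed state, put $L_0=\widetilde L_0=1$ and
$$\widetilde L_t(u)=\mathbb E_0\big[L_{t-1}(u)(1+h_u(W_t))\mid S_t\big],\qquad L_t=\min\{\widetilde L_t,2\}.$$
These are functions of $(S_t,u)$. By induction, $L_t(u)$ is at most the likelihood ratio of $S_t$ under $P_u$ against $P_0$. It equals that ratio as long as no truncation has occurred.

**Exponential moment bound.** Fix $\phi$ with $\mathbb E_u|\phi|\le1$, and let $Z_t(\phi)=\mathbb E_u[\phi(\widetilde L_t-1)]$. Suppose that $\phi\ge0$, or that no truncation occurs. We claim that, for $0<\beta\le1/(2\delta)$,
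$$\mathbb E_0\,e^{\beta Z_t(\phi)}\le\exp\big(4\beta^2\lambda^2t\,\mathbb E_u[\phi^2]\big). \tag{9}$$

Let $\xi_t=\mathbb E_u[\phi L_{t-1}h_u(W_t)]$. Under either supposition, $Z_t\le\mathbb E_0[Z_{t-1}+\xi_t\mid S_t]$. Given $S_{t-1}$, the variable $\xi_t$ has mean zero, absolute value at most $2\delta$, and variance at most $4\lambda^2\mathbb E_u[\phi^2]$. Jensen's inequality and $e^x\le1+x+x^2$ for $|x|\le1$ give
$$\mathbb E_0e^{\beta Z_t}\le\mathbb E_0e^{\beta(Z_{t-1}+\xi_t)}\le\big(1+4\beta^2\lambda^2\mathbb E_u[\phi^2]\big)\,\mathbb E_0e^{\beta Z_{t-1}}.$$
This proves (9).

**Proof of (6).** Split the stream into at most $4T\delta+1$ blocks of length at most $1/(2\delta)$. Consider a block of length $m$ and fix its initial state. Throughout the block, the likelihood ratio lies in $[(1-\delta)^m,(1+\delta)^m]\subset[1/2,2]$, so there is no truncation.

For each final state $s$, let $F(s)=(\mathbb E_u(L_m(s,u)-1)^2)^{1/2}$ and $\phi_s=(L_m(s,\cdot)-1)/F(s)$, with $\phi_s=0$ if $F(s)=0$. On $\{S_m=s\}$ we have $Z_m(\phi_s)=F(s)$. Take $\beta=1/(2\delta+2\lambda\sqrt m)$ and sum (9) over the $2^M$ states:
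$$\mathbb E_0e^{\beta F(S_m)}\le e^{M+1}.$$
Hence $\mathbb P_0(\beta F>M+1+x)\le e^{-x}$, and the $L_2$ norm of $\beta F$ is at most $M+1+\sqrt2\le4M$. Thus
$$\mathbb E_0F^2\le128M^2(\delta^2+m\lambda^2).$$

Since $-\log(1+x)\le-x+x^2$ for $x\ge-1/2$, the same quantity bounds $\mathbb E_u\mathbb E_0[-\log L_m]$. This is the averaged KL divergence of the block's transition, with the law under $P_0$ as first argument.

Apply the chain rule to the states at the ends of the blocks. Each initial state is averaged under $P_0$, which does not depend on $u$, so the block bounds add. The total is at most $128M^2(T\lambda^2+4T\delta^3+\delta^2)$. Data processing and Pinsker's inequality give (6).

**Proof of (7).** Run the recursion over the whole stream, with $\beta=1/(2\delta)$ and $\Gamma=T\lambda^2/\delta^2$.

Fix $t$. For a state $s$, let $U_s=\{u:\widetilde L_t(s,u)>2\}$, and let $|U_s|$ denote its probability. If $|U_s|\ge\Gamma$, apply (9) to $\phi=\mathbf 1_{U_s}/|U_s|$. Since $Z_t(\phi)\ge1$ on $\{S_t=s\}$, we get $\mathbb P_0(S_t=s)\le e^{1-\beta}$. Consequently,
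$$\mathbb E_0|U_{S_t}|\le\Gamma+e^{M+1-\beta}.$$
We have $0\le\widetilde L_t-L_t\le\mathbf 1_{U_{S_t}}$ and $\mathbb E_0\widetilde L_t=\mathbb E_0L_{t-1}$. Summing over $t$ gives
$$\mathbb E_u\mathbb E_0(1-L_T)\le T(\Gamma+e^{M+1-\beta}).$$

Next apply (9) to $\phi_s=\mathbf 1\{L_T(s,\cdot)>1\}$ and sum over $s$. Jensen's inequality gives
$$\mathbb E_u\mathbb E_0(L_T-1)_+\le(M+\Gamma)/\beta.$$
Because $L_T$ is at most the true likelihood ratio, $\mathrm{Adv}\le\mathbb E_u\mathbb E_0(1-L_T)_+$. This is the sum of the left sides of the last two displays. Using $2\delta\le T$ yields (7). ∎

### B.3 The Hard Instance

Embed $\mathbb R^{d_0}$ in $\mathbb R^d$, and assume
$$T^{1/q}\ge8\max\{d_0,B\}. \tag{10}$$
Set
$$\tau=T^{1/p},\qquad\Delta=\frac{\tau}{100AT},\qquad\alpha=\Delta\sqrt{d_0N^n}=\frac{\tau R}{100\gamma T}.$$

Draw $u,z_1,\dots,z_T$ independently. Let $\theta_*=\alpha v_u$, $X_t=X(z_t)$ and $r_t=Y_t+J_t$. Given $u$ and the design, all $Y_t$ and $J_t$ are independent, and:

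- $Y_t\in\{\pm1\}$ has mean $\Delta g_u(z_t)$;
- $J_t=\tau\operatorname{sign}b_u(z_t)$ with probability $\pi_t=\Delta|b_u(z_t)|/\tau$, and $J_t=0$ otherwise.

By (10) and Lemma 1, these are valid distributions and $\alpha\le1/100$. By (5), the mean of $r_t$ is $\Delta f_u(z_t)=X_t^\top\theta_*$.

**Moments.** A centered Bernoulli variable with parameter $\pi$ has $p$-th absolute moment at most $2\pi$. Using $|a+b|^p\le2|a|^p+2|b|^p$, we get
$$\nu_t^p\le2+4\tau^p\pi_t. \tag{11}$$
Lemma 1 gives $\mathbb E\sum_t\pi_t\le0.01$. So with probability at least $0.99$ over $u$ and the design, $\sum_t\pi_t\le1$ and $\sum_t\nu_t^p\le6T$.

**Jump-free stream.** With probability at least $0.99$, every $J_t$ is zero. Given $u$, the pairs $(z_t,Y_t)$ are independent with law $(1+h_u)P_0$, where $P_0$ is uniform and $h_u(z,Y)=\Delta g_u(z)Y$. By Lemma 1, Lemma 2 applies with
$$\delta=BT^{-1/q},\qquad\lambda^2=T^{-2/q}D^{-kn}.$$

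**Parameter settings.** We give three settings in which (10) holds and $\mathrm{Adv}\le0.1$.

For $\epsilon=1$, take $D=2$, so that $d_0\le B$. Then (6) gives $\mathrm{Adv}^2\le64M^2(2^{-kn}+5B^3/\sqrt T)$. It therefore suffices that
$$2^{kn}\ge2^{14}M^2\quad\text{and}\quad T\ge2^{32}M^4B^6. \tag{12}$$

*Setting (a).* Take $n=1$, $N=\lfloor d/2\rfloor$ and $k=\lceil2\log_2M\rceil+14$. Condition (12) holds for $T\ge2^{3d+32}M^4$, and $R=\Omega(\sqrt d/\log(2M))$.

*Setting (b).* Take $k=3C\log_2(2N)$, where $N$ is a fixed power of two so large that
$$\sqrt N/(4k)\ge(2N)^{1/2-\kappa/4}\quad\text{and}\quad\log_2(2N)\ge1/\kappa.$$
Take $n=\lfloor\log_{2N}d\rfloor$ and $T=d^{4C+6N+1}$. Then $d/(2N)\le d_0\le d$, $2^{kn}=d_0^{3C}$ and $B\le d^N$. For large $d$ and $M\le d^C$, condition (12) holds, $R\ge d^{1/2-\kappa/2}$ and $2^n\le d^\kappa$.

*Setting (c).* For any $\epsilon$, take $k=\lceil5q(C+2)\rceil$ and a power of two $N\in[64k^2,128k^2)$. Take $D=2^N$, $n=\lfloor\log_{ND}d\rfloor$ and $T=\lceil d^{q(C+2)}\rceil$. Then $\sqrt{d_0}\le B=D^n\le d$. So (10) holds for large $d$, $\delta\le d^{-C-1}$, and
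$$T^2\lambda^2/\delta^2\le T^2B^{-k}=O\big(d^{2q(C+2)-k/2}\big)\to0 .$$
For $M\le d^C$, all three terms in (7) tend to zero. Moreover $R\ge2^n\ge\frac12d^{1/(2N)}=d^{\Omega(\epsilon^2/C^2)}$.

Apply Lemma 2 for each value of the seed, and add the probability of a jump. This proves the following.

**Lemma 4.** In each setting, the joint law of $u$, the seed and $S_T$ is within total variation distance $0.11$ of a law under which $u$ is uniform and independent of the other two.

### B.4 Proof of Theorem 2

Use the setting with the same letter as the part being proved. Query the arm $x=\xi v_u$, where $\xi$ is an independent uniform sign. Its mean reward is $\xi\alpha$.

Since $v_u$ and $-v_u$ have the same law, $\xi$ is independent of $x$. By Lemma 4, the estimate has sign $\xi$ with probability at most $0.61$.

By (10), $T\ge64d_0^2\ge64/\gamma^2$. So Lemma 6 shows that the design is regular with probability at least $0.99$. For a regular design, (3) gives $w(x)\le2/(\gamma T)$, and therefore
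$$w(x)\Lambda^{1/p}\le\frac{16\tau}{\gamma T}=\frac{1600\,\alpha}R.$$
With probability at least $0.98$, the design is regular and Assumption 1 holds. If $\rho<R/1600$, the estimate would have sign $\xi$ with probability at least $0.98\cdot\frac34>0.61$. Hence $\rho\ge R/1600$, and the bounds on $R$ give all three parts. ∎

## C. Regret Analysis

### C.1 Proof of Theorem 3

Use setting (b) for $\epsilon=1$ and setting (c) otherwise. Put
$$\Lambda=8T,\qquad K=N^n,\qquad G=\lceil8\log(dT)\rceil,\qquad T'=\min\{T,\lfloor K\tau/(100\alpha)\rfloor\}.$$
Split $[T]$ into $G$ consecutive groups of size at least $T/(2G)$.

The class consists of all instances in $\mathbb R^{d_0}$ that satisfy Assumption 1 and have the following form. The first $T$ rounds are a log with independent noises, and each of its groups is regular in the sense of Lemma 6. The last $T'$ rounds offer a fixed set of at most $d$ arms.

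**Upper bounds.** Run a $\rho$-competitive estimator from Theorem 1 on each group. Estimate each arm by the median of its $G$ estimates, and commit to the arm with the largest median.

On each group, $w(x)\le4G/(\gamma T)$. By Hoeffding's inequality and a union bound, with probability at least $1-de^{-G/8}\ge1-1/T$ all medians have error at most $32\rho G\tau/(\gamma T)$. The expected regret is therefore
$$O\Big(\frac{\rho G\tau T'}{\gamma T}\Big)=O\Big(\frac{\rho G\,\alpha T'}R\Big). \tag{13}$$

**Lower bound.** Generate the log as in Appendix B.3. The rows of the $N\times N$ Sylvester–Hadamard matrix form a group $\mathcal H$ under entrywise multiplication. The group $\mathcal H^n$ acts on $u=(c,s)$ by multiplying the rows of $s$.

After the log, offer the arms $v_{u'}$ for all $u'$ in the orbit of $u$. These are $K$ orthonormal vectors. Given the orbit, $u$ is uniform in it.

Every arm other than $v_u$ returns $0$. The first $m=\lfloor\tau/\alpha\rfloor$ pulls of $v_u$ return $\tau$ with probability $\alpha/\tau$, and $0$ otherwise. Later pulls return $\alpha$. These rewards have the correct means and add at most $2m\alpha\tau^{p-1}\le2T$ to the total moment. By Lemma 6, for large $d$ the instance belongs to the class with probability at least $0.98$.

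Suppose first that $u$ is independent of the seed and $S_T$. Let $Q$ be the number of times the learner would pull $v_u$ if all remaining rewards were zero. Then $\mathbb EQ=T'/K$. The probability that it actually sees a nonzero reward is at most
$$\frac\alpha\tau\,\mathbb EQ+\mathbb P(Q>m)\le\frac{2\alpha T'}{K\tau}\le0.02 .$$
Also $\mathbb P(Q>T'/2)\le2/K\le0.01$ for large $d$.

By Lemma 4, with probability at least $0.8$ the instance belongs to the class and the regret is at least $\alpha T'/2$. So some instance in the class has expected regret at least $0.4\,\alpha T'$.

**Comparison.** For constant $\rho$, the lower bound exceeds (13) by a factor $\Omega(R/G)$. This proves the claim for $\epsilon<1$.

In setting (b), $K\tau/(100\alpha)=T(ek/\sqrt2)^n\ge T$, so $T'=T$. The lower bound is then $\Omega(R\sqrt\Lambda/\gamma)$, and (13) is $O(\rho G\sqrt\Lambda/\gamma)$. We have $\sqrt{d/(2N)}\le1/\gamma\le d^{1/2+\kappa/2}$, $R\ge d^{1/2-\kappa/2}$ and $G=O(\log d)$. The three stated bounds follow for large $d$. ∎

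### C.2 Proof of Theorem 4

Write $\mu_t=x_t^\top\theta_*$ and $X_t=a_tx_t$ with $a_t\in\{\pm1\}$. The regret in round $t$ is $|\mu_t|-a_t\mu_t$.

**Part (a).** We use weighted majority (Littlestone and Warmuth, 1994) with clipped rewards. Let $\tau=\max\{2,\sqrt{\Lambda/H}\}$, and let $\psi_t$ be $a_tr_t/\tau$ clipped to $[-1,1]$.

Let $\mathcal N$ be a $1/T$-net of the unit ball with $|\mathcal N|\le(3T)^d$. Each $\theta\in\mathcal N$ votes $e_t(\theta)=\operatorname{sign}(x_t^\top\theta)\in\{\pm1\}$ with weight $\exp(\frac12\sum_{s<t}e_s(\theta)\psi_s)$. The action $a_t$ is the weighted majority vote.

Fix $\theta^\circ\in\mathcal N$ within $1/T$ of $\theta_*$, and write $e_t^\circ=e_t(\theta^\circ)$. Then $e_t^\circ\mu_t\ge|\mu_t|-2/T$. Let $\Phi_t\ge1$ be the total weight after round $t$ divided by the weight of $\theta^\circ$. Let $P_t$ be the fraction of weight that disagrees with $\theta^\circ$ in round $t$. Then
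$$\Phi_t/\Phi_{t-1}=1+P_t(e^{-e_t^\circ\psi_t}-1).$$

For every real $x$ we have $e^{-\operatorname{clip}(x)}\le1-x+x^2$. So the conditional mean of this ratio is at most
$$1+P_t\Big(-\frac{e_t^\circ\mu_t}\tau+\frac{\mu_t^2+\nu_t^2}{\tau^2}\Big)\le\exp\Big(-\frac{P_t|\mu_t|}{2\tau}+\frac1T+\frac{\nu_t^2}{\tau^2}\Big).$$
Markov's inequality for the resulting supermartingale shows that, with probability at least $1-e^{-\ell}$,
$$\sum_tP_t|\mu_t|\le2\tau H+2\Lambda/\tau.$$
A wrong action with $|\mu_t|>1/T$ implies $P_t\ge1/2$. The regret is therefore at most $8\tau H+8\Lambda/\tau+2$.

**Part (b).** Use setting (b) with $C+1$ in place of $C$. Put $\ell'=\ell/6\in[1,d]$, and change the scales in Appendix B.3 to
$$\tau=\sqrt{T/\ell'},\qquad\Delta=\frac{\ell'\tau}{100AT}.$$
Let $x_t=X(z_t)$ and $r_t=a_t(Y_t+J_t)$. For large $d$ the distributions are still valid, $\|\theta_*\|\le1$ and $\pi_t\le1/2$. With probability at least $0.99$ we have $\sum_t\pi_t\le\ell'$, and then (11) gives $\sum_t\nu_t^2\le6T$.

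Consider the run in which the jumps are deleted. The parameters $\delta$ and $\lambda$ have grown by a factor $\sqrt{\ell'}$. This affects (6) no more than replacing $M$ by $M\ell'\le d^{C+1}$. Hence $\mathrm{Adv}\le0.1$ at every time.

Let $\bar f=\mathbb E_z|f_u|$. By Lemma 6, $\bar f\ge(N/2)^{n/2}$. Given $u$, the seed and $S_{t-1}$, the mean of $a_tf_u(z_t)$ lies in $[-\bar f,\bar f]$. It averages to zero when $u$ is independent of the seed and state. So the regret $Z$ of this run satisfies
$$\mathbb EZ\ge0.8\,T\Delta\bar f.$$
Also $0\le Z\le2\Delta\sum_t|f_u(z_t)|$ and $\mathbb E_zf_u^2=N^n\le T\bar f^2/4$. Thus $\mathbb EZ^2\le5(T\Delta\bar f)^2$. By the Paley–Zygmund inequality, with probability at least $0.03$,
$$Z\ge0.4\,T\Delta\bar f\ge0.004\,R\sqrt{\ell'T}.$$

With probability at least $0.02$, this event and $\sum_t\pi_t\le\ell'$ hold together. Given the jump-free run, no jump then occurs with probability $\prod_t(1-\pi_t)\ge e^{-2\ell'}$, in which case the true regret equals $Z$.

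So some instance satisfying Assumption 1 has regret at least $0.004R\sqrt{\ell'T}$ with probability at least $0.02e^{-2\ell'}>e^{-\ell}$. Since $R\ge d^{1/2-\kappa/2}$, the claim follows for large $d$. ∎

## D. Technical Lemmas

**Lemma 5 (von Bahr and Esseen, 1965).** If $\xi_1,\dots,\xi_T$ are independent with mean zero and $1\le p\le2$, then $\mathbb E|\sum_t\xi_t|^p\le2\sum_t\mathbb E|\xi_t|^p$.

**Lemma 6 (Regular designs).** For every $v\in\mathbb R^{d_0}$, we have $\mathbb E_z|X(z)^\top v|\ge\gamma\|v\|$. Call $X_1,\dots,X_m$ *regular* if
$$\sum_{t\le m}|X_t^\top v|\ge m\gamma\|v\|/2\quad\text{for all }v\in\mathbb R^{d_0}.$$
If $m\ge64/\gamma^2$, then $m$ independent copies of $X(z)$ are regular with probability at least $1-e^{-m\gamma^2/8}$.

*Proof.* For independent uniform signs $\varepsilon_j$, Khinchin's inequality states that $\mathbb E|\sum_ja_j\varepsilon_j|\ge\|a\|/\sqrt2$ (Szarek, 1976). Write $X(z)^\top v=\sum_jF_jz^n_j$, where the $F_j$ depend only on $z^1,\dots,z^{n-1}$. Khinchin's and Jensen's inequalities give
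$$\mathbb E|X(z)^\top v|\ge2^{-1/2}\Big(\sum_j(\mathbb E|F_j|)^2\Big)^{1/2}.$$
Induction on $n$ proves the first claim.

Let $Z=\sup_{\|v\|=1}\big(\mathbb E|X(z)^\top v|-\frac1m\sum_t|X_t^\top v|\big)$. Symmetrization and the contraction principle give
$$\mathbb EZ\le\frac2m\,\mathbb E\Big\|\sum_t\varepsilon_tX_t\Big\|\le\frac2{\sqrt m}\le\frac\gamma4.$$
Changing one arm changes $Z$ by at most $1/m$. By McDiarmid's inequality, $\mathbb P(Z>\gamma/2)\le e^{-m\gamma^2/8}$. ∎
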